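\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}

\title{Proving the propriety of kernel scores using one weighted average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernel scores are used to compare probabilistic forecasts because they are proper. Allen, Ginsbourger and Ziegel state this fact for unbounded kernels on an arbitrary measurable space, under either of two moment conditions, and deduce it from the theory of kernel mean embeddings. This note proves their theorem in full, directly from the finite inequality that defines a conditionally negative definite kernel. Averaging that inequality over random points is a classical idea, but the diagonal terms need not be integrable under the hypotheses of the theorem. We choose the coefficients so that, once denominators are cleared, every term is a product of independent integrable factors. A single expectation then settles both cases, with no Hilbert space, truncation or convergence theorem. We also give a short derivation of the same authors' kernel representation of the threshold-weighted continuous ranked probability score.
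\end{abstract}

\section{Introduction}
\label{section:Intro}

A forecaster who is judged by a numerical score should have nothing to gain from misreporting their beliefs. To make this precise, let $(\X, \mathcal{A})$ be a measurable space of outcomes, and let $\M$ be a subset of the set $\mathfrak{M}$ of probability measures on it. A scoring rule charges the loss $S(P, y)$ to the forecast $P \in \M$ when $y$ is observed. It is called proper with respect to $\M$ if the expected scores $S(P, Q) = \E_{Q}[S(P, Y)]$ exist and satisfy $S(Q, Q) \leq S(P, Q)$ for all $P, Q \in \M$.

\bigskip

Many proper scoring rules are built from kernels \citep{GneitingRaftery2007}. Throughout, a kernel is a symmetric, $\mathcal{A} \otimes \mathcal{A}$-measurable function $\rho \colon \X \times \X \to \R$. We call $\rho$ conditionally negative definite (c.n.d.) if
\begin{equation}\label{eq:CND}
    \sum_{i=1}^{m} \sum_{j=1}^{m} c_{i} c_{j} \rho(x_{i}, x_{j}) \leq 0
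\end{equation}
for every $m$, all points $x_{1}, \dots, x_{m} \in \X$, and all real $c_{1}, \dots, c_{m}$ with sum zero. We call it negative definite if the restriction on the sum can be dropped.

\begin{defin}
The \emph{kernel score} of a c.n.d.~kernel $\rho$, and its \emph{divergence}, are
\begin{align}
    S_{\rho}(P, y) & = \E[\rho(X, y)] - \tfrac{1}{2} \E[\rho(X, X')] - \tfrac{1}{2} \rho(y, y), \label{eq:Score} \\
    d_{\rho}(P, Q) & = \E[\rho(X, Y)] - \tfrac{1}{2} \E[\rho(X, X')] - \tfrac{1}{2} \E[\rho(Y, Y')], \label{eq:Div}
\end{align}
where $X, X' \sim P$ and $Y, Y' \sim Q$ are independent.
\end{defin}

\citet{Allen2022} transform kernels to obtain scores that emphasise high-impact outcomes. The propriety of these scores rests on the following result, which is their Theorem 1 with the last sentence made explicit.

\begin{theorem}\label{theorem:Proper}
Let $\rho$ be a c.n.d.~kernel.
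\begin{itemize}
    \item[(i)] If $\rho$ vanishes on the diagonal, then $\rho \geq 0$, and $S_{\rho}$ is proper with respect to
    $$ \M_{\rho} = \{ P \in \mathfrak{M} : \E_{P}[\rho(X, x_{0})] < \infty \text{ for some } x_{0} \in \X \}. $$
    \item[(ii)] If $\rho$ is negative definite, then $S_{\rho}$ is proper with respect to
    $$ \M^{\rho} = \big\{ P \in \mathfrak{M} : \E_{P}\big[\sqrt{-\rho(X, X)}\big] < \infty \big\}. $$
\end{itemize}
In either case, for $P$ and $Q$ in the stated class, the expectations in Equations \ref{eq:Score} and \ref{eq:Div} are finite, and
\begin{equation}\label{eq:Difference}
    \E_{Q}[S_{\rho}(P, Y) - S_{\rho}(Q, Y)] = d_{\rho}(P, Q) \geq 0.
\end{equation}
\end{theorem}

\begin{remark}\label{remark:Finite}
When defining propriety, \citet{Allen2022} take $S(Q, Q)$ to be finite. This is automatic in (i). In (ii), it holds exactly when $\rho(y, y)$ is $Q$-integrable, which can fail: for $\rho(x, x') = -xx'$ on $\R$, the class $\M^{\rho}$ consists of all distributions with finite mean, and $S_{\rho}(Q, Q)$ is half the variance of $Q$. Equation \ref{eq:Difference} is a statement about finite quantities even then.
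\end{remark}

Versions of this result have a long history. For continuous kernels, \citet[Theorem 4]{GneitingRaftery2007} obtain it from \citet[p.~235]{Berg1984}, while \citet{Zinger1992} study the inequality $d_{\rho} \geq 0$ in connection with distances between distributions. \citet[Theorem 1.1]{Steinwart2021} prove part (ii) by embedding probability measures in a reproducing kernel Hilbert space (RKHS). \citet{Allen2022} reduce part (i) to that theorem, using a centring lemma of \citet{Berg1984} and a comparison of moment conditions by \citet[Proposition 20]{Sejdinovic2013}. Hilbert space embeddings also underlie the treatment of \citet{Guella2021} and the review of \citet{Waghmare2025}.

\bigskip

The proof given here belongs to a different tradition, in which Equation \ref{eq:CND} is applied to random points. Integrating a finite quadratic form over its points, and letting their number grow, is a device usually credited to \citet{Riesz1933}. For metrics of negative type, \citet[Equation 3.3]{Lyons2013} observes that $d_{\rho} \geq 0$ follows by approximating $P$ and $Q$ with independent samples. Rescaling sampled points by their size is likewise not new: it is the idea behind importance sampling and Maurey's empirical method \citep{Pisier1981}, and \citet[Appendix A]{Hayakawa2026} normalises an unbounded kernel by its diagonal for the purposes of RKHS quadrature. Our contribution is to combine these two ideas in one pointwise inequality whose expectation gives all of Theorem \ref{theorem:Proper}.

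\bigskip

Section \ref{section:Averaging} motivates the argument and compares it with its predecessors. Section \ref{section:twCRPS} treats the other central result of \citet{Allen2022}, the kernel representation of the threshold-weighted continuous ranked probability score (CRPS), and Section \ref{section:Discussion} concludes. The proofs are in the appendix, and rely on none of the works cited.

\section{Averaging the finite inequality}
\label{section:Averaging}

\subsection{Outline}

Suppose that we draw $n$ points from each of $P$ and $Q$, give them the coefficients $+1$ and $-1$ in Equation \ref{eq:CND}, and take expectations. After a change of sign, the $n(n-1)$ off-diagonal blocks each contribute $2 d_{\rho}(P, Q)$. There are only $n$ diagonal blocks, so these are negligible, provided that they are integrable. In case (i) they are, and this is the classical argument. In case (ii) they need not be. For $\rho(x, x') = -xx'$, a diagonal block is $(X - Y)^{2}$, although only first moments are assumed.

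\bigskip

What the two cases have in common is a bound
\begin{equation}\label{eq:Envelope}
    |\rho(x, x')| \leq r(x) r(x') \qquad \text{for all } x, x' \in \X,
\end{equation}
where $r \geq 1$ is integrable under $P$ and $Q$. We give the $i$th pair of points the coefficients $\pm 1/W_{i}$, where $W_{i} = r(X_{i}) + r(Y_{i})$, so that each diagonal block is at most one. Multiplying by $W_{1} \cdots W_{n}$ then removes the weights from the off-diagonal blocks. Each pair of points enters each resulting term through exactly one factor, which is why first moments of $r$ suffice.

\subsection{Comparison with existing proofs}

The embedding proof is brief once its machinery is available. That machinery consists of constructing the RKHS, showing that its elements are measurable and integrable, and representing the mean of $P$ as a Pettis integral. Part (i) additionally requires replacing the kernel by a centred one, and checking that the score is unchanged and that the moment conditions are compatible. The unweighted sampling proof avoids all of this, but it does not reach part (ii) without a further ingredient, such as a truncation of $P$ and $Q$ followed by a second passage to the limit, or a law of large numbers for V-statistics with non-integrable diagonal.

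\bigskip

The weighted argument needs none of these steps. It uses Equation \ref{eq:CND}, linearity of expectation, and Fubini's theorem, and its only limit is $1/(n-1) \to 0$. The use of arbitrarily many points cannot be avoided.

\begin{remark}
Fix $N$. On $\X = [-1, 1]$, let $s(x) = 1$ for $x \geq 0$ and $s(x) = -1$ otherwise, and put $\rho(x, x') = s(x)s(x') - N \one\{x = x'\}$. For $m \leq N$ points, which we may take to be distinct by merging repetitions, the sum in Equation \ref{eq:CND} is $(\sum_{i} c_{i} s(x_{i}))^{2} - N \sum_{i} c_{i}^{2}$. This is non-positive by the Cauchy--Schwarz inequality. Yet $d_{\rho}(P, Q) = -2$ when $P$ and $Q$ are uniform on $[0, 1]$ and $[-1, 0)$. Hence, even for bounded kernels, propriety does not follow from Equation \ref{eq:CND} for a bounded number of points.
\end{remark}

\section{The threshold-weighted CRPS}
\label{section:twCRPS}

Now let $\X = \R$, and identify a forecast with its distribution function $F$, whose lower quantile function we denote by $F^{-1}$. Let $\nu$ be a Borel measure that is finite on bounded sets. The threshold-weighted CRPS \citep{GneitingRanjan2011} is
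$$ \mathrm{twCRPS}(F, y; \nu) = \int_{\R} (F(z) - \one\{y \leq z\})^{2} \dd \nu(z). $$
Let $v$ be any function with $v(x) - v(x') = \nu([x', x))$ whenever $x' \leq x$. Such a function is non-decreasing, and one example is $v(x) = \nu([0, x)) - \nu([x, 0))$. The following is Proposition 1 of \citet{Allen2022}.

\begin{propo}\label{prop:twcrps}
The kernel $\rho(x, x') = |v(x) - v(x')|$ is c.n.d., and for all $F \in \M_{\rho}$ and $y \in \R$,
\begin{equation}\label{eq:twcrps}
    \mathrm{twCRPS}(F, y; \nu) = 2 \int_{0}^{1} (\one\{F^{-1}(\alpha) \geq y\} - \alpha)(v(F^{-1}(\alpha)) - v(y)) \dd \alpha = S_{\rho}(F, y).
\end{equation}
\end{propo}

All three expressions are linear in $\nu$, and when $\nu$ is a unit point mass, each is a Brier score. The proof consists of checking this. The idea is that of the mixture representations of \citet{Ehm2016}, and of the usual derivation of the kernel form of the CRPS \citep{Baringhaus2004}. It replaces two separate calculations in \citet{Allen2022}. It also avoids their substitution $\alpha = F(x)$, so that forecasts with atoms, such as ensembles, need no special care.

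\section{Discussion}
\label{section:Discussion}

The two moment conditions in Theorem \ref{theorem:Proper} are two ways of producing an integrable $r$ in Equation \ref{eq:Envelope}. Only that bound is used in the averaging step, so Equation \ref{eq:Difference} holds for every c.n.d.~kernel that admits one. This includes, for example, the sum of a kernel from part (i) and a kernel from part (ii), on the intersection of their classes, although the sum need not belong to either case.

\bigskip

The embedding approach retains an advantage for questions beyond Theorem \ref{theorem:Proper}. It identifies the divergence with a squared distance, and thereby links strict propriety to characteristic kernels \citep{Steinwart2021}. The averaging argument does not say when the divergence is zero.

\begin{thebibliography}{99}

\bibitem[Allen et~al., 2022]{Allen2022}
Allen, S., Ginsbourger, D., and Ziegel, J. (2022). Evaluating forecasts for high-impact events using transformed kernel scores. arXiv:2202.12732.

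\bibitem[Baringhaus and Franz, 2004]{Baringhaus2004}
Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. \emph{Journal of Multivariate Analysis}, 88:190--206.

\bibitem[Berg et~al., 1984]{Berg1984}
Berg, C., Christensen, J. P. R., and Ressel, P. (1984). \emph{Harmonic Analysis on Semigroups}. Springer, New York.

\bibitem[Ehm et~al., 2016]{Ehm2016}
Ehm, W., Gneiting, T., Jordan, A., and Kr\"uger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society, Series B}, 78:505--562.

\bibitem[Gneiting and Raftery, 2007]{GneitingRaftery2007}
Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102:359--378.

\bibitem[Gneiting and Ranjan, 2011]{GneitingRanjan2011}
Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. \emph{Journal of Business \& Economic Statistics}, 29:411--422.

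\bibitem[Guella, 2021]{Guella2021}
Guella, J. C. (2021). Generalization of the energy distance by Bernstein functions. arXiv:2102.00633.

\bibitem[Hayakawa, 2026]{Hayakawa2026}
Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

\bibitem[Lyons, 2013]{Lyons2013}
Lyons, R. (2013). Distance covariance in metric spaces. \emph{The Annals of Probability}, 41:3284--3305.

\bibitem[Pisier, 1981]{Pisier1981}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, Palaiseau.

\bibitem[Riesz, 1933]{Riesz1933}
Riesz, F. (1933). \"Uber S\"atze von Stone und Bochner. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 6:184--198.

\bibitem[Sejdinovic et~al., 2013]{Sejdinovic2013}
Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{The Annals of Statistics}, 41:2263--2291.

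\bibitem[Steinwart and Ziegel, 2021]{Steinwart2021}
Steinwart, I. and Ziegel, J. F. (2021). Strictly proper kernel scores and characteristic kernels on compact spaces. \emph{Applied and Computational Harmonic Analysis}, 51:510--542. arXiv:1712.05279.

\bibitem[Waghmare and Ziegel, 2025]{Waghmare2025}
Waghmare, K. and Ziegel, J. (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.

\bibitem[Zinger et~al., 1992]{Zinger1992}
Zinger, A. A., Kakosyan, A. V., and Klebanov, L. B. (1992). A characterization of distributions by mean values of statistics and certain probabilistic metrics. \emph{Journal of Soviet Mathematics}, 59:914--920.

\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Theorem \ref{theorem:Proper}}

Fix $P$ and $Q$ in the relevant class. We first find a function $r \geq 1$, integrable under $P$ and $Q$, such that $|\rho(x, x')| \leq r(x) r(x')$.

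\bigskip

In case (i), Equation \ref{eq:CND} with coefficients $(1, -1, 0)$ and $(1, 1, -2)$ at the points $(x, x', z)$ gives
$$ 0 \leq \rho(x, x') \leq 2\rho(x, z) + 2\rho(x', z). $$
Thus $\rho \geq 0$, and if $\rho(\cdot, z)$ is integrable for one $z$, then it is integrable for every $z$. Take $r(x) = 1 + 2\rho(x, z)$, with any fixed $z$. In case (ii), the matrix of $-\rho$ at the points $x, x'$ is positive semi-definite, so $\rho(x, x) \leq 0$ and $\rho(x, x')^{2} \leq \rho(x, x) \rho(x', x')$. Take $r(x) = 1 + \sqrt{-\rho(x, x)}$. In both cases, the bound shows that the expectations in Equations \ref{eq:Score} and \ref{eq:Div} are finite.

\bigskip

Now let $n \geq 2$, let $X_{1}, \dots, X_{n} \sim P$ and $Y_{1}, \dots, Y_{n} \sim Q$ all be independent, and set
$$ W_{i} = r(X_{i}) + r(Y_{i}), \qquad H_{ij} = \rho(X_{i}, Y_{j}) + \rho(Y_{i}, X_{j}) - \rho(X_{i}, X_{j}) - \rho(Y_{i}, Y_{j}). $$
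Then $a = \E[W_{i}]$ is positive and finite, $|H_{ij}| \leq W_{i} W_{j}$ for all $i, j$, and $\E[H_{ij}] = 2 d_{\rho}(P, Q)$ for $i \neq j$. Equation \ref{eq:CND}, with coefficient $1/W_{i}$ at $X_{i}$ and $-1/W_{i}$ at $Y_{i}$, gives
$$ 0 \leq \sum_{i, j} \frac{H_{ij}}{W_{i} W_{j}} \leq n + \sum_{i \neq j} \frac{H_{ij}}{W_{i} W_{j}}, \qquad \text{and hence} \qquad 0 \leq n \prod_{l} W_{l} + \sum_{i \neq j} H_{ij} \prod_{l \neq i, j} W_{l}. $$
Every term in the last expression is a product of independent integrable factors. Taking expectations,
$$ 0 \leq n a^{n} + 2n(n-1) a^{n-2} d_{\rho}(P, Q). $$
That is, $d_{\rho}(P, Q) \geq -a^{2}/(2(n-1))$ for every $n \geq 2$, and so $d_{\rho}(P, Q) \geq 0$.

\bigskip

Finally, $S_{\rho}(P, y)$ is the sum of a $Q$-integrable function of $y$ and the term $-\rho(y, y)/2$, which is non-negative and does not depend on $P$. Hence $S_{\rho}(P, Q)$ exists in $(-\infty, \infty]$, and it is finite exactly when $\rho(y, y)$ is $Q$-integrable. That term cancels in $S_{\rho}(P, y) - S_{\rho}(Q, y)$, and integrating this difference with respect to $Q$ gives Equation \ref{eq:Difference} by Fubini's theorem. Therefore $S_{\rho}(P, Q) = S_{\rho}(Q, Q) + d_{\rho}(P, Q) \geq S_{\rho}(Q, Q)$. \qed

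\subsection*{Proof of Proposition \ref{prop:twcrps}}

Put $v_{z}(x) = \one\{x > z\}$. By the definition of $v$,
\begin{equation}\label{eq:Mixture}
    v(x) - v(x') = \int_{\R} (v_{z}(x) - v_{z}(x')) \dd \nu(z), \qquad \rho(x, x') = \int_{\R} (v_{z}(x) - v_{z}(x'))^{2} \dd \nu(z).
\end{equation}
Since $\sum_{i,j} c_{i} c_{j} (t_{i} - t_{j})^{2} = -2 (\sum_{i} c_{i} t_{i})^{2}$ whenever $\sum_{i} c_{i} = 0$, the kernel $\rho$ is c.n.d. It vanishes on the diagonal, so both expectations in $S_{\rho}(F, y)$ are finite by Theorem \ref{theorem:Proper}.

\bigskip

Fix $z$, let $p = F(z)$, and let $X, X' \sim F$ be independent. We claim that
\begin{equation}\label{eq:Brier}
\begin{split}
    (p - \one\{y \leq z\})^{2} & = 2 \int_{0}^{1} (\one\{F^{-1}(\alpha) \geq y\} - \alpha)(v_{z}(F^{-1}(\alpha)) - v_{z}(y)) \dd \alpha \\
    & = \E[(v_{z}(X) - v_{z}(y))^{2}] - \tfrac{1}{2} \E[(v_{z}(X) - v_{z}(X'))^{2}].
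\end{split}
\end{equation}
Recall that $F^{-1}(\alpha) \leq z$ if and only if $\alpha \leq p$. If $y > z$, the integrand is therefore $\alpha \one\{\alpha \leq p\}$, and the last line is $p - p(1-p)$, so all three expressions equal $p^{2}$. If $y \leq z$, the integrand is $(1 - \alpha) \one\{\alpha > p\}$, and the last line is $(1-p) - p(1-p)$, so all three equal $(1-p)^{2}$.

\bigskip

Now integrate Equation \ref{eq:Brier} with respect to $\nu$. The integral over $\alpha$ and the two expectations have non-negative integrands, so Tonelli's theorem applies to each. By Equation \ref{eq:Mixture}, the result is Equation \ref{eq:twcrps}. \qed

\end{document}
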